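# The Price of Label-Free Repair: A Trichotomy from Logical Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor that answers logically related questions can be shown to be miscalibrated from the law of its answers alone. We ask what it costs to act on such a certificate without labels. A *repair* brings the certificate to zero without raising the expected Brier score under any compatible label law. Its *price* is the marginal calibration error it may leave when the original error is at most $\varepsilon$. For repairs that recalibrate each answer by itself, we determine the optimal price for every logical structure. With equal weights it is $\varepsilon$ if the questions are logically independent, $(2-o(1))\varepsilon$ if the possible worlds form any other delta-matroid, and of order $\sqrt\varepsilon$ in all remaining cases, which include one event asked three times. One deterministic projection attains all three rates. The square root cannot be avoided by randomisation and persists for smooth calibration error. Reading the whole bundle restores the factor two on a flat set of labels, but on every taxonomy with a nontrivial superclass the price remains of order $\sqrt\varepsilon$. If the output must also be coherent, the price is positive even at $\varepsilon=0$, unless the only logical relations are repetitions and negations.

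## 1 Introduction

Language models and zero-shot classifiers are often asked several questions about one input: whether a ticket concerns a refund, whether it concerns billing, whether it concerns anything else. The answers are produced separately, although the events are logically related. Kato (2026) turns these relations into a *certificate*, a lower bound on calibration error that uses no labels. The best such bound is the least error among the label laws compatible with the answers.

An auditor who obtains a positive certificate will want to correct the predictor. The classical correction projects each bundle of answers onto the coherent set. This sets the certificate to zero and never raises the Brier score (Predd et al., 2009). Kato (2026, Appendix D) gives an example in which it raises the calibration error by the factor $6/5$, and leaves open whether another label-free repair can lower that error. We study all post-processings that keep these two properties of the projection, and find how well the best of them can do.

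The obstacle is that the answers do not reveal where the error lies. Ask about $A$ and $\neg A$ with equal weights. Suppose the second answer is always $\frac12$, while the first is $1$ with a small probability $p$ and $\frac12$ otherwise. If $A$ is a fair coin independent of the answers, only the rare answer is wrong, and the calibration error is $p/4$. Changing that answer to $\frac12$ removes the error, but it harms the Brier score if the rare answer was right. Subtracting $p/4$ from every answer removes the certificate and is harmless to the score under every label law. Under the fair coin, however, it multiplies the calibration error by $2-p$.

Section 3 shows that this factor two is necessary as soon as the questions are logically constrained. With equal weights it is also sufficient, provided that no edge of the coherent polytope changes more than two events. A single longer edge makes the factor unbounded: an error of $\varepsilon$ can be forced up to order $\sqrt\varepsilon$, and this order is sharp (Theorem 2).

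Section 4 lets the repair read the whole bundle. This helps with repeated questions, but it leaves the square root in place for hierarchical labels (Theorem 5). If the output must be coherent, even perfectly calibrated answers can be forced to acquire a constant error (Theorem 6). Table 1 lists the prices, including those of the two bundles audited by Kato (2026).

| Bundle | Reads own answer | Reads whole bundle | Coherent output |
|---|---|---|---|
| Logically independent events | $\varepsilon$ | $\varepsilon$ | $\varepsilon$ |
| An event and its negation | $\sim2\varepsilon$ | $\varepsilon$ | $\varepsilon$ |
| One event asked three times | $\asymp\sqrt\varepsilon$ | $\varepsilon$ | $\varepsilon$ |
| $K\ge3$ labels, each asked once | $\sim2\varepsilon$ | $\sim2\varepsilon$ | $\asymp1$ |
| AG News: choice, atoms, complements | $\asymp\sqrt\varepsilon$ | $\sim2\varepsilon$ | $\asymp1$ |
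| DBpedia-14: the same and five unions | $\asymp\sqrt\varepsilon$ | $\asymp\sqrt\varepsilon$ | $\asymp1$ |

*Table 1: Optimal prices as $\varepsilon\to0$. Weights are equal, except in the last row, where they are arbitrary.*

*Contributions.* The upper bounds adapt known projection arguments, credited in Section 5. The main work is in the lower bounds.

1. *A trichotomy.* The order of the optimal price of recalibration is determined by the edge lengths of the coherent polytope. The square-root bound comes from a construction that starts with any long edge and needs only $O(\log(1/\varepsilon))$ distinct bundles.
2. *The value of the other answers.* We determine the order of the price of unrestricted repair for nonflat taxonomies, and its leading constant for flat ones with equally weighted labels.
3. *The cost of coherence.* We characterise the logical structures on which coherence can be enforced without harming either accuracy or calibration.

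*What a price is about.* All statements concern population quantities and a worst-case law of the answers. In the lower bounds, the repair may know this law and $\varepsilon$ exactly, and it may randomise. More unlabelled data therefore cannot help.

Section 2 gives the definitions. The proofs for Sections 3 and 4 are in Appendices A and B. Sections 5–7 cover related work, limitations and conclusions.

## 2 Setup

*Bundles and worlds.* We use the model of Kato (2026). A bundle $F\in[0,1]^m$ contains the answers to $m$ questions. The indicators of the queried events form an unobserved vector $Z$ in a known set $\mathcal Z\subseteq\{0,1\}^m$ of *worlds*. We assume that no queried event is sure or impossible. The coherent polytope is $\mathcal C=\operatorname{conv}\mathcal Z$.

A law $P$ of $(F,Z)$ is *compatible* if its first marginal is the given law $P_F$. Every Borel function of $F$ with values in $\mathcal C$ equals $\mathbb E_P[Z\mid F]$ for some compatible $P$: draw the world using barycentric coordinates in a fixed triangulation of $\mathcal C$.

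Fix weights $w_i>0$ with sum one, and put $\omega=\max_iw_i/\min_iw_i$. We write $\langle a,b\rangle=\sum_iw_ia_ib_i$, and $a\cdot b$ for the unweighted product. For random vectors, $\|X\|_1=\mathbb E\sum_iw_i|X_i|$ and $\|X\|_2^2=\mathbb E\langle X,X\rangle$. Negating a question and replacing its answers $x$ by $1-x$ leaves all errors and prices below unchanged.

*Calibration errors and certificates.* A *stake* is a vector $u(F)=(u_i(F_i))_i$ of bounded Borel functions on $[0,1]$. Let $q^P=(\mathbb E_P[Z_i\mid F_i])_i$. The marginal calibration error is
$$\Theta_P(F)=\|F-q^P\|_1=\sup_{|u_i|\le1}\mathbb E_P\langle u(F),F-Z\rangle. \tag{1}$$
Restricting the supremum to $1$-Lipschitz stakes gives the smooth error $\Gamma_P(F)\le\Theta_P(F)$.

The certificate is $L(F)=\inf_P\Theta_P(F)$, with the infimum over compatible laws. This is Kato's $L_{\rm marg}$; his stable certificates $L_H$, $H>0$, vanish on exactly the same laws. Put $d_u(F)=\min_{z\in\mathcal Z}\langle u(F),F-z\rangle$. Since $d_u(F)\le\langle u(F),F-Z\rangle$, (1) gives
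$$L(F)=0\quad\Longrightarrow\quad\mathbb E\,d_u(F)\le0\ \text{ for every stake }u. \tag{2}$$

*Repairs.* A *post-processing* draws $G\in[0,1]^m$ from a Markov kernel given $F$, conditionally independently of $Z$. It is *own-answer* if, for each $i$, the conditional law of $G_i$ given $F$ depends only on $F_i$. This includes all recalibrations $G_i=g_i(F_i)$ and allows shared randomness. The change in expected Brier score is
$$\Delta_P(G)=\|G-Z\|_2^2-\|F-Z\|_2^2=\|F-G\|_2^2-2\,\mathbb E_P\langle F-G,F-Z\rangle. \tag{3}$$
If $G$ is own-answer, or if $\mathbb E_P[Z\mid F]=q^P$, conditioning turns this into
$$\Delta_P(G)=\|F-G\|_2^2-2\,\mathbb E\langle F-G,F-q^P\rangle. \tag{4}$$
A *repair* is a post-processing with $L(G)=0$ and with $\Delta_P(G)\le0$ for every compatible $P$. Here $L(G)$ is computed from the law of $G$ alone, as an auditor would compute it. If $G\in\mathcal C$ almost surely, we call $G$ *coherent*, and then $L(G)=0$.

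*Prices.* For $0\le\varepsilon\le1$ define
$$R(\varepsilon)=\sup_{P_F}\ \inf_G\ \sup\{\Theta_P(G):P\text{ compatible},\ \Theta_P(F)\le\varepsilon\},$$
with $\sup\emptyset=0$. We write $R_{\rm own}$, $R_{\rm all}$ or $R_{\rm coh}$ when $G$ ranges over own-answer repairs, all repairs or coherent repairs. These functions are nondecreasing, and $R_{\rm all}$ is the smallest. Constants may depend on $\mathcal Z$ and $w$.

## 3 What a Recalibration Must Cost

This section gives one repair and shows that it has the optimal order on every logical structure. The proofs are in Appendix A.

### 3.1 A Projection That Uses No Labels

The worlds form a *delta-matroid* if the endpoints of every edge of $\mathcal C$ differ in at most two coordinates. This polyhedral form of the definition (see Borovik et al., 2003) is the only one we use. Examples are any bundle of two questions, the events "the label is $k$", and a family of events of which at most a given number can occur. One event asked three times is not an example, and neither is a chain of three strictly nested events.

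Let $\mathcal K=\{q^P:P\text{ compatible}\}$. Its elements are the recalibrations that are correct under some compatible law.

**Proposition 1 (Projection onto the compatible recalibrations).** *There is a unique $G^*\in\mathcal K$ nearest to $F$ in $\|\cdot\|_2$. It is a deterministic own-answer repair, and under every compatible $P$,*
$$\Delta_P(G^*)\le-L(F)^2,\qquad\Theta_P(G^*)\le\sqrt{\Theta_P(F)}.$$
*If the worlds form a delta-matroid, then also*
$$\Theta_P(G^*)\le\Theta_P(F)+\omega L(F).$$

For finitely supported $P_F$, the repair is the solution of a convex quadratic program. On a delta-matroid with equal weights, the proof shows that it moves the answers by exactly $L(F)$ on average.

### 3.2 The Trichotomy

**Theorem 2 (Price of own-answer repair).**

1. *If $\mathcal Z=\{0,1\}^m$, then $R_{\rm own}(\varepsilon)=\varepsilon$.*
2. *If $\mathcal Z$ is any other delta-matroid, then, as $\varepsilon\to0$,*
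$$(2-o(1))\,\varepsilon\le R_{\rm own}(\varepsilon)\le(1+\omega)\,\varepsilon.$$
3. *If $\mathcal Z$ is not a delta-matroid, there is $c>0$ such that, for all $\varepsilon\in[0,1]$,*
$$c\sqrt\varepsilon\le R_{\rm own}(\varepsilon)\le\sqrt\varepsilon.$$

With equal weights the bounds in part 2 match. No structure has an exponent strictly between $\frac12$ and $1$. In particular, two forecasts of one event can be reconciled by recalibration at a bounded cost, and three cannot.

Part 3 rests on a law of answers with two explanations. Under the first, the answers are wrong by a constant on a set of probability about $\delta^2$ and calibrated elsewhere. Under the second, they are wrong by about $\delta$ on the common inputs. Protecting the Brier score under the second explanation forces a repair to move the common answers, which were correct under the first.

To state this for randomised repairs, call a stake *$C$-tame* if each $u_i$ is bounded by $C$, is $C$-Lipschitz, and satisfies
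$$|u_i(y)-u_i(x)|\le C(y-x)^2$$
for every value $x$ of $F_i$ and every $y\in[0,1]$.

**Lemma 3 (Two explanations).** *Let $C\ge1$, $c=1/(64C^6)$ and $0<\delta\le c$. Suppose $P_F$ has finite support, and there are compatible laws $P^0,P^1$ and $C$-tame stakes $u,\psi$ with*

- *(a) $\Theta_{P^0}(F)\le C\delta^2$;*
- *(b) $F-q^{P^1}=\delta\,\psi(F)$;*
- *(c) $\|u(F)\|_2\le C\delta$ and $\mathbb E\,d_u(F)\ge\delta^2/C$.*

*Then every own-answer $G$ with $L(G)=0$ and $\Delta_{P^1}(G)\le c\delta^2$ has $\Gamma_{P^0}(G)\ge c\delta$. The own-answer restriction can be dropped if also*

- *(d) $\mathbb E_{P^1}[Z\mid F]=q^{P^1}$.*

The construction must make an error of total size $\delta^2$ interchangeable with one of total size $\delta$. A long edge allows a fixed finite set of inputs to exchange an error for one that is $\gamma$ times larger, for some $\gamma>1$. We join $\log_\gamma(1/\delta)$ rescaled copies of this set into a ladder.

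The lemma also locates how much accuracy must be given up to escape the square root.

**Corollary 4 (Tolerating a worse score).** *Suppose $\mathcal Z$ is not a delta-matroid. There is $c>0$ such that, for every small $\varepsilon>0$, some $P_F$ with $O(\log(1/\varepsilon))$ support points and some compatible $P^0$ with $\Theta_{P^0}(F)\le\varepsilon$ have the following property. Every own-answer $G$ with $L(G)=0$ and $\sup_P\Delta_P(G)\le c\varepsilon$ satisfies $\Gamma_{P^0}(G)\ge c\sqrt\varepsilon$.*

*Conversely, for every $\mathcal Z$ and $P_F$, some own-answer $G$ has $L(G)=0$ and, for all compatible $P$, both $\Delta_P(G)\le2L(F)$ and $\Theta_P(G)\le\Theta_P(F)+L(F)$.*

Outside delta-matroids, one must therefore accept either a Brier loss of order $\varepsilon$ or a calibration error of order $\sqrt\varepsilon$. The lower bound holds for the smooth error, so it does not come from the discontinuity of $\Theta_P$.

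## 4 Repairs That Read the Whole Bundle

This section asks whether access to the other answers lowers the price. The proofs are in Appendix B.

Call two questions *duplicates* if their events are equal or complementary. A repair that reads the whole bundle can choose one answer at random from each group of duplicates and use it for the whole group. This changes no expected Brier score and raises no calibration error. It removes the square root for one event asked three times, but not for hierarchical labels.

A bundle is a *taxonomy* if its worlds correspond to $K\ge3$ labels, every atom "the label is $k$" is asked, and any two queried events are nested, disjoint or together exhaustive. This covers trees of superclasses, with any repetitions and negations. A taxonomy is *flat* if every queried event is an atom or the complement of one.

**Theorem 5 (Price on taxonomies).**

1. *On a flat taxonomy in which the questions about each label have total weight $1/K$,*
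$$(2-o(1))\,\varepsilon\le R_{\rm all}(\varepsilon)\le2\varepsilon.$$
2. *On every taxonomy that is not flat, with any weights, there is $c>0$ such that*
$$c\sqrt\varepsilon\le R_{\rm all}(\varepsilon)\le\sqrt\varepsilon.$$

Part 2 applies already to five questions: four labels and the union of two of them. There the projection $G^*$ has the optimal order among all repairs.

A repair so far has only had to pass the marginal audit. Kato's projection does more, since it makes every bundle coherent.

**Theorem 6 (Price of coherence).** *Keep one question from each group of duplicates. If the remaining events are logically independent, then $R_{\rm coh}(\varepsilon)=R_{\rm all}(\varepsilon)=\varepsilon$. Otherwise $R_{\rm coh}(0)>0$.*

For example, take three or more classes with separately calibrated one-versus-rest probabilities. No label-free normalisation is guaranteed to preserve both their calibration and their Brier score, even if it is randomised and tailored to the law of the answers.

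## 5 Related Work

*Repair without labels.* Dominance of incoherent forecasts goes back to de Finetti, and Predd et al. (2009) prove it for proper scoring rules by Bregman projection. Kato (2026) supplies our model, the certificate and the question. His counterexample concerns one repair; our lower bounds concern all repairs in each class.

Kong et al. (2026) project a predictor onto the recalibrations compatible with a calibrated reference. Their guarantee is for a proper loss, and they report lower calibration error empirically. The definition of $G^*$ and its Brier guarantee follow their argument, with logical constraints in place of the reference. Yuan et al. (2026) point out that projection can spoil a forecast that was correct, and use the forecaster's reasoning as further information.

*Calibration under combination.* Ranjan and Gneiting (2010) prove that nontrivial weighted averages of distinct calibrated forecasts are uncalibrated. Patel et al. (2021) observe that normalising partly undoes class-wise calibration. Theorem 6 treats arbitrary kernels and arbitrary logical structures. With labels, Błasiok et al. (2023) relate smooth calibration error quadratically to the score gained by post-processing. Corollary 4 has the same quadratic scale, but describes a loss forced by the absence of labels.

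*Simultaneous nearest points.* On base polytopes, one point is optimal for many separable convex objectives (Fujishige, 1980). Kruglyak and Setterqvist (2016) and Schoot Uiterkamp (2025) characterise sets with such properties, through the directions $e_i$, $e_i\pm e_j$ and through bisubmodular polyhedra. For the link to delta-matroids see Bouchet and Cunningham (1995). The last inequality of Proposition 1 uses this known geometry.

The converse statements in that literature concern the failure of exact simultaneous optimality. In fixed dimension such a failure costs only a bounded factor, because the norms are equivalent. We show that marginal calibration amplifies any long edge to the largest possible order while the bundle stays fixed. A related boundary appears in Arieli et al. (2021), where indicator trades characterise feasible posteriors for two agents but not for three. The identity behind our ladder is a finite-difference form of the classical argument that solutions of Pexider's functional equation are affine.

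## 6 Limitations

*Scope of the classification.* The orders of $R_{\rm own}$ and $R_{\rm coh}$ are determined for every structure. For $R_{\rm all}$, Theorems 5 and 6 leave other structures open. With unequal weights, the leading constant in Theorem 2(2) is only placed between $2$ and $1+\omega$.

*Score and sampling.* Accuracy here means the Brier score. The upper bounds use the true law of the answers, and we do not analyse its estimation.

*Worst cases.* The constants in the square-root bounds are not optimised. The hard laws are constructed, and we make no claim that the predictors audited by Kato (2026) resemble them.

## 7 Conclusion

Logical relations can show that answers are miscalibrated without showing which answers to change. A recalibration that protects accuracy under every explanation must then spread the error. With equal weights it at worst doubles the error when the worlds form a delta-matroid, and otherwise it can be forced to take the square root. On hierarchical labels, reading the other answers does not change this order.

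## Appendix A. Proofs for Section 3

### A.1 The Projection

**Proof of Proposition 1.** The functions $\xi(F)$ with values in $\mathcal C$ form a closed bounded convex subset of $L^2$. The set $\mathcal K$ is its image under the bounded linear map $\xi\mapsto(\mathbb E[\xi_i\mid F_i])_i$. So $\mathcal K$ is convex and weakly compact, and $G^*$ exists and is unique.

Any $G=q^{P'}\in\mathcal K$ is calibrated under $P'$ by the tower property. Also $G_i$ is a function of $F_i$, so conditional Jensen applies. Hence
$$L(G)=0,\qquad\Theta_P(G)\le\|G-q^P\|_1\quad\text{for all }G\in\mathcal K\text{ and compatible }P. \tag{5}$$

Put $h=F-G^*$. The projection satisfies $\mathbb E\langle h,q-G^*\rangle\le0$ for all $q\in\mathcal K$. By (4),
$$\Delta_P(G^*)\le-\|h\|_2^2\le-\|h\|_1^2\le-L(F)^2.$$
Projection does not increase the distance to a point of $\mathcal K$, and $|F_i-q_i^P|\le1$. So
$$\Theta_P(G^*)\le\|G^*-q^P\|_2\le\|F-q^P\|_2\le\sqrt{\Theta_P(F)}.$$

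Now let $\mathcal Z$ be a delta-matroid. We claim that every maximiser of $v\cdot x$ over $\mathcal C$ also maximises $\operatorname{sgn}(v)\cdot x$, where $\operatorname{sgn}0=0$. It suffices to check vertices, and a vertex is optimal exactly when no edge leaving it increases the objective. Each edge direction has at most two nonzero entries, each $\pm1$. The claim follows because $a+b\le0$ implies $\operatorname{sgn}a+\operatorname{sgn}b\le0$.

Let $G^*$ be the image of $\xi^*$. Since $h_i$ is a function of $F_i$, we have $\mathbb E\langle h,\xi-\xi^*\rangle\le0$ for every $\mathcal C$-valued $\xi(F)$. Taking $\xi$ to be the first world that maximises $\langle h,\cdot\rangle$ shows that $\xi^*$ is almost surely a maximiser too. By the claim, $\xi^*$ maximises $\operatorname{sgn}(h)\cdot x$. Thus, for every compatible $P$,
$$\sum_i\mathbb E|h_i|=\mathbb E[\operatorname{sgn}(h)\cdot(F-\xi^*)]\le\mathbb E_P[\operatorname{sgn}(h)\cdot(F-Z)]\le\sum_i\mathbb E|F_i-q_i^P|.$$
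It follows that $\|h\|_1\le\omega L(F)$. The triangle inequality in (5) completes the proof. ∎

### A.2 Tame Stakes

**Lemma 7 (Tame stakes).** *Let $P_F$ have finite support.*

*(i) Suppose each value $x$ of each $F_i$ has a radius $\sigma_x\in[0,1]$, and distinct values of the same $F_i$ satisfy $|x-x'|\ge4\max\{\sigma_x,\sigma_{x'}\}$. Any prescribed stakes with $|u_i(x)|\le M\sigma_x^2$ extend to a $2M$-tame stake with the same supremum norm.*

*(ii) If $u$ is $C$-tame, then for every post-processing $G$ and every world $z$,*
$$\langle u(G),G-z\rangle\ge\langle u(F),F-z\rangle-\langle u(F),F-G\rangle-C\langle F-G,F-G\rangle. \tag{6}$$

**Proof.** (i) Keep $u_i$ constant within distance $\sigma_x$ of $x$, let it fall linearly to zero at distance $2\sigma_x$, and set it to zero elsewhere. These intervals have disjoint interiors, and the values and slopes are at most $M$ in absolute value.

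If $|y-x|\le\sigma_x$, then $u_i(y)=u_i(x)$. Otherwise $|u_i(x)|\le M(y-x)^2$. The same bound then holds for $|u_i(y)|$: either $|u_i(y)|\le|u_i(x)|$, or $y$ lies in the interval of another value $x'$, in which case $|y-x|\ge2\sigma_{x'}$.

(ii) Replacing $u(G)$ by $u(F)$ on the left changes it by at most $C\langle F-G,F-G\rangle$, because $|G_i-z_i|\le1$. ∎

**Proof of Lemma 3.** Let $r=\|F-G\|_2$. Minimise (6) over $z$, take expectations, and apply (2) to $G$. With (c) this gives
$$\delta^2/C\le C\delta r+Cr^2,$$
so $r\ge\delta/(2C^2)$. In particular $c\delta^2\le r^2/2$.

Identity (4) holds for $P^1$ if $G$ is own-answer or if (d) holds. With (b), it gives
$$\mathbb E\langle\psi(F),F-G\rangle=\frac{r^2-\Delta_{P^1}(G)}{2\delta}\ge\frac{r^2}{4\delta}.$$
The left side does not depend on the label law. Apply (6) to $-\psi$ with $z=Z$ under $P^0$, and use (a):
$$C\,\Gamma_{P^0}(G)\ge-C^2\delta^2+\frac{r^2}{4\delta}-Cr^2\ge-C^2\delta^2+\frac{\delta}{32C^4}\ge\frac{\delta}{64C^4}.$$
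The last two steps use $\delta\le c$. ∎

### A.3 The Factors One and Two

**Lemma 8 (Doubling).** *Fix $C\ge1$. Let $F$ take a light value with probability $p=\sqrt\varepsilon$ and a heavy value otherwise. In each coordinate, let these values either agree or differ by at least $1/C$. Suppose there are a constant stake $u$ with $|u_i|\le1$ and compatible laws $P^0,P^1$ such that*
$$\mathbb E\,d_u(F)=\Theta_{P^0}(F)=\varepsilon,\qquad F=q^{P^0}\text{ at the heavy value},\qquad\|F-q^{P^1}\|_2\le C\varepsilon.$$
*Then every own-answer repair has $\Theta_{P^0}(G)\ge(2-O(\varepsilon^{1/4}))\varepsilon$. Under condition (d) of Lemma 3, so does every repair.*

**Proof.** By (4) under $P^1$, $r=\|F-G\|_2\le2C\varepsilon$. Since $u$ is constant, $d_u(G)=d_u(F)-\langle u,F-G\rangle$. So (2) gives $\mathbb E\langle u,F-G\rangle\ge\varepsilon$.

Set $\psi_i=\operatorname{sgn}(F_i-q_i^{P^0})$ at the answers where this is nonzero, and $\psi_i=-u_i$ at the other answers. By Lemma 7(i), $\psi$ extends to an $O(1)$-tame stake bounded by $1$. The vector $\psi(F)+u$ vanishes at the heavy value, so $\|\psi(F)+u\|_2\le2\sqrt p$. By (1) and (6),
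$$\Theta_{P^0}(G)\ge\varepsilon-\mathbb E\langle\psi(F),F-G\rangle-O(r^2)\ge2\varepsilon-2\sqrt p\,r-O(r^2).\qquad∎$$

**Proof of Theorem 2, parts 1 and 2.** If $\mathcal Z=\{0,1\}^m$, every bundle is coherent and the identity is a repair. For the lower bound take $F\equiv0$. The law with $Z\equiv0$ forces every repair to return $0$, and the law with $\mathbb EZ=(\varepsilon,\dots,\varepsilon)$ gives it error $\varepsilon$.

In part 2, the upper bound is Proposition 1. For the lower bound, the open cube contains the average of the worlds and also a point outside $\mathcal C$. It therefore contains a boundary point $b$ of $\mathcal C$. Choose $u\ne0$ such that $b$ maximises $\langle u,\cdot\rangle$ over $\mathcal C$. After scaling, reordering and negating, $u_1=1=\max_i|u_i|$.

Write $b$ as a convex combination, with positive coefficients, of maximising worlds. As $0<b_1<1$, two of them have a difference $y$ with $y_1=1$. For some $\sigma>0$, all the points $b+\theta y$ with $|\theta|\le2\sigma$ are maximisers in $\mathcal C$.

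Take a light input of probability $p=\sqrt\varepsilon$ and a heavy input. Give $Z$ conditional mean $b+\theta y$, with $\theta$ as follows.

| | light | heavy |
|---|---|---|
| $P^0$ | $(1-p)\sigma$ | $-p\sigma$ |
| $P^1$ | $(1-p)\sigma+\varepsilon/(w_1p)$ | $-p\sigma-\varepsilon/(w_1(1-p))$ |

For small $\varepsilon$ these values are admissible, and $\mathbb E\theta=0$ in both rows. Put $F_i\equiv b_i$ for $i\ge2$, which is calibrated under both laws. Let $F_1$ be the $P^1$-mean of $Z_1$ on the light input and its $P^0$-mean on the heavy input. These two answers differ by at least $\sigma$.

Under $P^0$ only the light answer is wrong, and $\Theta_{P^0}(F)=\varepsilon$. Under $P^1$ only the heavy answer is wrong, by $O(\varepsilon)$. Since the conditional means maximise $\langle u,\cdot\rangle$, we have $\mathbb E\,d_u(F)=\mathbb E_{P^0}\langle u,F-Z\rangle=\varepsilon$. Lemma 8 applies. ∎

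### A.4 The Ladder

The first lemma keeps distinct answers apart. The second supplies one rung of the ladder. We write $[x]$ for the unit mass at $x\in\mathbb R$.

**Lemma 9 (Spreading).** *Consider finitely many nonzero linear forms in ordered variables, with each variable occurring in at most $M$ forms. The variables can be chosen in $[\frac14,\frac12]$ so that every form has absolute value at least $|\lambda|/(16M)$, where $\lambda$ is the coefficient of its last variable.*

**Proof.** Choose the variables in order. Each form that ends at the current variable excludes an interval of length $1/(8M)$. Together these intervals cannot cover $[\frac14,\frac12]$. ∎

**Lemma 10 (One rung).** *Let $D\supseteq\{1,2,3\}$ be finite, and let $\Omega$ be a nonempty relatively open subset of $\{v\in\mathbb R^D:\sum_iv_i=0\}$. There are $\gamma>1$, a finite index set $\mathcal E\ni0$, real numbers $\alpha_e$, and vectors $v^e\in\Omega$ with no zero coordinate, with the following property. Put $t=v_1^0$ and*
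$$\mu_k=\gamma^k\bigl([\gamma^{1-k}t]-[\gamma^{-k}t]\bigr).$$
*Then for every integer $k$,*
$$\sum_{e\in\mathcal E}\gamma^k\alpha_e\,[\gamma^{-k}v_i^e]=\begin{cases}\mu_k-\mu_{k-1},&i=1,\\0,&i\in D\setminus\{1\}.\end{cases} \tag{7}$$

**Proof.** Choose $v^0\in\Omega$ with no zero coordinate. For a large integer $N$ let $\gamma=1+1/N$ and
$$A(X)=-1+(1+\gamma^{-1})X^N-\gamma^{-1}X^{2N+1}.$$
We have $A(1)=0$ and $A'(1)=N-(N+1)/\gamma=0$. So $A(X)=(X-1)^2B(X)$ for a polynomial $B$. Expand
$$Q(X_1,X_2,X_3)=\Bigl(\frac{X_1}{X_2}-1\Bigr)\Bigl(\frac{X_1}{X_3}-1\Bigr)B\Bigl(\frac{X_1}{X_2}\Bigr)=\sum_{e\in\mathcal E}\alpha_eX_1^{e_1}X_2^{e_2}X_3^{e_3}.$$
The exponents include $0$, and they satisfy $e_1+e_2+e_3=0$ and $|e_i|\le2N+1$. Extend each $e$ by zeros to $D$ and put $v^e=v^0+te/N^2$. For large $N$, all these vectors lie in $\Omega$ and have no zero coordinate.

By scaling, it suffices to prove (7) for $k=0$. The exponents $e_1=0,N,2N+1$ correspond to $v^e_1=t,\gamma t,\gamma^2t$, so the case $i=1$ is the identity $Q(X,1,1)=A(X)$. The cases $i=2,3$ are $Q(1,X,1)=Q(1,1,X)=0$. The remaining cases follow from $Q(1,1,1)=0$. ∎

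*Inputs.* Fix the objects of Lemma 10. For a large integer $n$, put
$$\delta=\gamma^{-n},\qquad\rho_k=\gamma^{-\min\{k,n-k\}/2}.$$
Let $\kappa\ne0$ be a small constant with sign opposite to that of $t$. All implied constants below are independent of $n$.

For each $e\in\mathcal E$ and each *level* $k=1,\dots,n$, create a *light input* of type $e$. It has a vector $v$, a probability $p$ and a *flow* $f$:
$$v=\gamma^{-k}v^e,\qquad p=\delta^2\gamma^k/\rho_k,\qquad f=\kappa\delta^2\gamma^k\alpha_e.$$
Since $1/\rho_k\le\gamma^{(n-k)/2}$, the light inputs have total probability $O(\delta)$. Split the remaining probability equally between two *heavy inputs* of type $0$, at levels $k=n-1$ and $k=n$. They have vectors $\gamma^{-k}v^0$ and flow zero.

Since $\rho_k^2\ge\gamma^{-k}$, the inputs satisfy
$$|v|=O(\gamma^{-k})=O(\rho_k^2),\qquad |f|/p=O(|\kappa|\rho_k),\qquad\sum_{\rm inputs}p\,\gamma^{-2k}=O(\delta^2). \tag{8}$$
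For the last bound, a light input contributes at most $\delta^2\gamma^{-k/2}$, and a heavy one $O(\gamma^{-2n})$.

*Classes.* For $i\in D$, an *$i$-class* $a$ consists of all inputs with a given value of $v_i$. Since no $v_i^e$ is zero, the levels within a class differ by $O(1)$. A class therefore has $O(1)$ inputs, their scales $\rho_k$ are comparable, and its light inputs have comparable probabilities. Write $p(a)$ for its probability and $\rho_a$ for its largest scale. For a $1$-class, write $\mu_k(a)$ for the mass of $\mu_k$ at its value.

Summing (7) over $k=1,\dots,n$ gives the total flow of each class:
$$\sum_{a}f=\begin{cases}\kappa\delta^2\bigl(\mu_n(a)-\mu_0(a)\bigr),&a\text{ a }1\text{-class},\\0,&a\text{ an }i\text{-class},\ i\ne1.\end{cases} \tag{9}$$
Four $1$-classes are exceptional, and all four have $\rho_a\asymp1$.

- The two *rare classes* have values $\gamma t$ and $t$. They have $\mu_0(a)=\pm1$ and $p(a)\asymp\delta^2$.
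- The two *common classes* contain the heavy inputs. They have $\delta^2\mu_n(a)=\pm\delta$ and $p(a)\ge\frac13$.

Finally, by the choice of the sign of $\kappa$,
$$-\kappa\delta^2\sum_{1\text{-classes }a}v_1(a)\,\mu_0(a)=|\kappa t|(\gamma-1)\,\delta^2. \tag{10}$$

### A.5 The Square Root

**Proof of Theorem 2, part 3.** The upper bound is Proposition 1. For the lower bound we verify the conditions of Lemma 3.

*The edge.* After negating and reordering questions, $\mathcal C$ has an edge from $0$ to $\mathbf 1_D$ with $D\supseteq\{1,2,3\}$. Consider the vectors $v\in\mathbb R^m$ with $v\cdot\mathbf 1_D=0$ and with $v\cdot z<0$ for every world off this edge. They form a nonempty relatively open subset of $\mathbf 1_D^\perp$. Their restrictions to $D$ form a set $\Omega$ as in Lemma 10. Build the ladder from this $\Omega$.

*The other coordinates.* For each $e$, consider the vectors $v\in\mathbb R^m$ that agree with $v^e$ on $D$, are nonpositive off $D$, and satisfy $v\cdot z\le0$ for every world. Such vectors exist: take an extension witnessing $v^e\in\Omega$ and replace its positive entries off $D$ by zero. Among them choose $\hat v^e$ with the largest coordinate sum, which is attained by compactness.

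If $j\notin D$ and $\hat v^e_j<0$, some world has $z_j=1$ and $\hat v^e\cdot z=0$, since otherwise $\hat v_j^e$ could be increased. Let $b^e$ be the average of all worlds with $\hat v^e\cdot z=0$. These include $0$ and $\mathbf 1_D$, so
$$\hat v_i^e\ne0\quad\Longrightarrow\quad b_i^e>0.$$
For $i\notin D$, make each input with $b_i^e>0$ an $i$-class by itself. Inputs with $b_i^e=0$ will have answer, outcome and stake all equal to zero in coordinate $i$.

*Two label laws.* Give each input its own parameter $\tau\in[\frac14,\frac12]$. On an input of type $e$ and level $k$, let the mean of $Z$ under $P^0$ and $P^1$ be, respectively,
$$\xi^0=\tau\rho_kb^e,\qquad\xi^1=\xi^0+(f/p)\mathbf 1_D.$$
As a mixture of worlds, $\xi^0$ puts weight at least $\frac12$ on $0$ and at least $\rho_k/(4|\mathcal Z|)$ on $\mathbf 1_D$. By (8), $\xi^1\in\mathcal C$ when $|\kappa|$ is a sufficiently small constant.

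*Separating the classes.* For an $i$-class $a$, let $x_a$ be the conditional mean of $\xi^0_i$ on $a$. For all choices of the parameters, $x_a\asymp\rho_a$ and $x_a\le\frac12$. We choose the parameters so that distinct classes of the same coordinate satisfy
$$|x_a-x_{a'}|\ge c_1\max\{\rho_a,\rho_{a'}\}, \tag{11}$$
with $c_1>0$ independent of $n$ and $\kappa$.

This is automatic unless $\rho_a$ and $\rho_{a'}$ are within a fixed ratio. Each parameter occurs in only $O(1)$ of the remaining differences, because $\min\{k,n-k\}$ takes each value at most twice. Order the inputs with the heavy ones last. In each difference $x_a-x_{a'}$, the last input then carries a constant fraction of the probability of its class. Indeed, either it is heavy, or its class consists of $O(1)$ light inputs with comparable probabilities. Its coefficient is thus of order $\rho_a$, and Lemma 9 gives (11).

*The answers.* On an $i$-class $a$, put $F_i=x_a$ if $i\ne1$, and put
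$$F_1=x_a-\kappa\delta^2\mu_0(a)/p(a).$$
The correction affects only the two rare classes and has size $O(|\kappa|)$. For small constant $|\kappa|$, the answers lie in $[0,1]$, remain of order $\rho_a$, and satisfy (11) with $c_1/2$. So conditioning on $F_i$ is conditioning on the $i$-class. Lemma 7(i) applies with radii proportional to $\rho_a$, and with radius zero at the answer $0$.

*The conditions of Lemma 3.* Under $P^0$, only the rare classes are miscalibrated, and $\Theta_{P^0}(F)=2w_1|\kappa|\delta^2$. This is (a).

Under $P^1$, (9) shows that all coordinates but the first are calibrated, and that
$$F_1-q_1^{P^1}=-\kappa\delta^2\mu_n(a)/p(a).$$
This is $O(\delta)$ on the common classes, where $\rho_a\asymp1$, and zero elsewhere. Lemma 7(i) gives (b).

On an input of type $e$ and level $k$, set $u_i=\gamma^{-k}\hat v_i^e/w_i$. This is a function of $F_i$. By (8) and Lemma 7(i), it extends to an $O(1)$-tame stake with $\|u(F)\|_2=O(\delta)$. On every input,
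$$\max_z\langle u(F),z\rangle=0=\langle u(F),\xi^0\rangle.$$
So $\mathbb E\,d_u(F)=\mathbb E\langle u(F),F-q^{P^0}\rangle$, which is the quantity in (10). This is (c).

Lemma 3 now applies for all large $n$, with $C$ independent of $n$. Given a small $\varepsilon$, take the least $n$ with $C\gamma^{-2n}\le\varepsilon$. Then $\delta\asymp\sqrt\varepsilon$, which proves the lower bound for small $\varepsilon$. Monotonicity extends it to $[0,1]$ with a smaller constant. ∎

**Proof of Corollary 4.** The law just constructed has $O(n)$ support points, so the first claim is the conclusion of Lemma 3. For the converse, weak compactness gives $G\in\mathcal K$ with $\|F-G\|_1=L(F)$. Apply (5), together with the fact that $(x-z)^2$ is $2$-Lipschitz in $x\in[0,1]$. ∎

## Appendix B. Proofs for Section 4

*Merging duplicates.* Negate questions so that duplicates ask the same event. In each group $J$, choose a member with probability proportional to its weight, independently of $(F,Z)$, and give its answer to the whole group. Call the result $M$. For every bounded Borel $\phi$,
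$$\sum_{i\in J}w_i\,\mathbb E\,\phi(M_i,Z_i)=\sum_{i\in J}w_i\,\mathbb E\,\phi(F_i,Z_i).$$
Take $\phi(x,z)=(x-z)^2$, and then $\phi(x,z)=u(x)(x-z)$ with $u$ optimal in (1) for the common answer. This gives
$$\Delta_P(M)=0,\qquad\Theta_P(M)\le\Theta_P(F). \tag{12}$$

**Proof of Theorem 5, part 1.** After merging, the bundle consists of $K$ equally weighted atoms, whose worlds form a delta-matroid. Apply Proposition 1 to the law of the merged answers, and copy the result to the duplicates. By (12), this is a repair with error at most $2\Theta_P(F)$.

For the lower bound, negate the complements and give all questions about one label the same answer. Let $p=\sqrt\varepsilon$, let $\pi$ be the uniform distribution on the labels, and let $\pi'=\pi+(e_1-e_2)/(2K)$, where the $e_k$ are unit vectors. Use the following answers and label distributions, which are valid for small $\varepsilon$.

| | light | heavy |
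|---|---|---|
| answers | $\pi'$ | $\pi+\frac{K\varepsilon}{1-p}e_1$ |
| $P^1$ | $\pi'$ | $\pi$ |
| $P^0$ | $\pi'-\frac{K\varepsilon}{p}(e_1-e_3)$ | $\pi+\frac{K\varepsilon}{1-p}(e_1-e_3)$ |

Label 3 has a constant answer, and its two changes under $P^0$ cancel on average. So only the light answer for label 1 is wrong under $P^0$, and $\Theta_{P^0}(F)=\varepsilon$. The stake $u\equiv(1,\dots,1)$ has $\mathbb E\,d_u(F)=\varepsilon$. Under $P^1$, condition (d) holds and $\|F-q^{P^1}\|_2=O(\varepsilon)$. Lemma 8 applies to every repair. ∎

**Proof of Theorem 5, part 2.** The upper bound is Proposition 1. For the lower bound we realise the ladder so that condition (d) holds as well.

*Four blocks.* Some queried event $U$ contains at least two labels and omits at least two. Every other queried event, or its complement, is contained in $U$ or in $U^c$.

Consider the proper subsets of $U$ that are queried events or complements of queried events. Any two of them are nested or disjoint. Let $A_1$ be a maximal one and put $A_2=U\setminus A_1$. Split $U^c=A_3\cup A_4$ in the same way. The four blocks are nonempty, and every queried event, or its complement, either equals $U$ or lies within one block.

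For $y$ near $(\frac14,\frac34,\frac12)$, let $\pi(y)$ be the label distribution that is uniform within blocks and gives them probabilities
$$y_1,\qquad y_3-y_1,\qquad1-y_2,\qquad y_2-y_3.$$
The probability of each queried event is a nonconstant affine function of one of the five quantities
$$y_1,\quad y_2,\quad y_3,\quad y_3-y_1,\quad y_2-y_3. \tag{13}$$
We say that the question is *attached* to that quantity.

*Placing the ladder.* Build the ladder with $D=\{1,2,3\}$ and with $\Omega$ the whole plane $v_1+v_2+v_3=0$. Give each class $a$ a parameter $\tau_a\in[\frac14,\frac12]$, and put $s_a=\tau_a\rho_a/10$. On an input whose classes are $a_1,a_2,a_3$, set
$$y=\bigl(\tfrac14-s_{a_1},\ \tfrac34-s_{a_2},\ \tfrac12+s_{a_3}\bigr).$$
Every block then has probability at least $\frac3{20}$. Up to fixed signs, the quantities (13) differ from their central values by
$$s_{a_1},\quad s_{a_2},\quad s_{a_3},\quad s_{a_1}+s_{a_3},\quad s_{a_2}+s_{a_3}.$$
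Call $a_1,a_2,a_3,(a_1,a_3),(a_2,a_3)$ the corresponding *keys* of the input.

At level $k$, each deviation is of order $\rho_k$. For two distinct keys of one quantity, the difference of the deviations is a nonzero linear form whose nonzero coefficients are $\pm\rho_a/10$. Only keys of comparable scale need to be separated, and each parameter occurs in $O(1)$ such pairs. By Lemma 9, we can make the values at distinct keys differ by at least a constant times the larger of their scales.

*Laws and answers.* Under $P^1$, draw the label from $\pi(y)$. Under $P^0$, draw it from $\pi\bigl(y-(f/p)(1,1,1)\bigr)$, which is a distribution for small $|\kappa|$. Answer each question with its probability under $\pi(y)$, except that questions attached to $y_1$ use
$$\tilde y_1=y_1-\kappa\delta^2\mu_n(a_1)/p(a_1)$$
in place of $y_1$.

This change has size $O(\delta)$ and affects only the common classes, so it preserves the separation for large $n$. Each answer therefore determines its key. Lemma 7(i) applies with radii proportional to the scales.

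*The conditions of Lemma 3.* Under $P^1$, the probability of each event given the input is a function of that event's own answer. This gives (d). The answers differ from these probabilities only through $\tilde y_1-y_1$, which gives (b).

Passing to $P^0$ leaves $y_3-y_1$ and $y_2-y_3$ unchanged on each input. By (9), it leaves the means of $y_2$ and $y_3$ on their own classes unchanged. It changes the mean of $y_1$ on a $1$-class $a$ to
$$\tilde y_1+\kappa\delta^2\mu_0(a)/p(a).$$
Hence $\Theta_{P^0}(F)\le2|\kappa|\delta^2$, which is (a).

For (c), select one question for each atom and one for $U$. On an input with vector $v$, set
$$w_iu_i=\begin{cases}v_1&\text{for the atoms in }U,\\-v_2&\text{for the atoms outside }U,\\v_3&\text{for }U,\end{cases}$$
and stake zero on the other questions. Each stake is determined by the key of its question. By (8), it extends to an $O(1)$-tame stake with $\|u(F)\|_2=O(\delta)$.

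Because $v_1+v_3=-v_2$, the value $\langle u(F),z\rangle$ is the same in every world. So $\mathbb E\,d_u(F)=\mathbb E\langle u(F),F-q^{P^0}\rangle$. Only the atoms in $A_1$ contribute to this expectation, and on a $1$-class $a$ their errors sum to $-\kappa\delta^2\mu_0(a)/p(a)$. The expectation is therefore the quantity in (10), which proves (c).

Lemma 3 applies to every repair. Choose $n$ as in the proof of Theorem 2. ∎

**Proof of Theorem 6.** Suppose first that the events are logically independent once duplicates are removed. Then $M$ is coherent, so (12) gives $R_{\rm coh}(\varepsilon)\le\varepsilon$. After the negations, both $(0,\dots,0)$ and $(1,\dots,1)$ are worlds. The example $F\equiv0$ from Theorem 2(1) then gives $R_{\rm all}(\varepsilon)\ge\varepsilon$.

In the other case, give duplicates the same answer. A coherent output does the same, so we may combine their weights and assume that there are no duplicates. Then $\mathcal Z\ne\{0,1\}^m$. Any two coordinates $j\ne k$ take at least three of their four possible patterns. In particular, there are worlds $z,z'$ with
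$$z_j=z_j',\qquad z_k=1,\qquad z'_k=0. \tag{14}$$

Under $P^*$, let $Z$ be uniform on $\mathcal Z$. Obtain $S\in\{0,1\}^m$ by flipping its coordinates independently with probability $\eta$, and put $F_i=P^*(Z_i=1\mid S_i)$. As $\eta\to0$, $F$ tends to $S$ uniformly. Fix $\eta>0$ so small that $F_i$ determines $S_i$, and $F\notin\mathcal C$ whenever $S\notin\mathcal Z$. Every coherent $G$ then satisfies
$$\|F-G\|_2^2\ge c_0:=\mathbb E\min_{x\in\mathcal C}\langle F-x,F-x\rangle>0.$$
Let $\beta>0$ be the least probability of a pair $(s,z)\in\{0,1\}^m\times\mathcal Z$ under $P^*$.

Let $G$ be a coherent repair. Put $g(s)=\mathbb E[G\mid S=s]$ and $\theta=\sup\{\Theta_P(G):\Theta_P(F)=0\}$. Fix $j\ne k$, worlds as in (14), and vectors $s,s'$ that differ only in coordinate $j$. Define two laws of $(S,Z)$ by
$$P^\pm=P^*\pm\beta\bigl([s,z]-[s,z']-[s',z]+[s',z']\bigr).$$
They have the same law of $S$ as $P^*$. They also have the same law of every pair $(S_i,Z_i)$: for $i\ne j$ because $s_i=s_i'$, and for $i=j$ because $z_j=z_j'$. So $F$ is calibrated under both.

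The two values of $\mathbb E[G_k(G_k-Z_k)]$ under $P^\pm$ differ by $2\beta|g_k(s)-g_k(s')|$. By (1), each has absolute value at most $\theta/w_k$. Hence
$$|g_k(s)-g_k(s')|\le\frac{\theta}{\beta w_k}.$$
Changing the coordinates $j\ne k$ one at a time shows that $g_k(S)$ is within $m\theta/(\beta w_k)$ of a function of $S_k$. Under $P^*$, every such function is orthogonal to $F_k-Z_k$. Summing over $k$ gives
$$\mathbb E_{P^*}\langle F-G,F-Z\rangle\le m^2\theta/\beta.$$
Since $\Delta_{P^*}(G)\le0$, (3) yields $c_0\le2m^2\theta/\beta$. Thus $R_{\rm coh}(0)\ge\beta c_0/(2m^2)>0$. ∎
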